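# A Short Proof of the Termination Theorem for Well Fed Logic Programs with `block` Declarations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main termination theorem of Smaus, Hill and King: for a well fed program and query, all left-based derivations are finite if the correspondingly reordered program and query terminate under the left-to-right selection rule. The proof rests on one operation, which takes an infinite derivation and resolves the first atom of its query before anything else. Beyond the definitions, it uses only elementary properties of most general unifiers. It shows that one requirement in the definition of well fed programs can be dropped. It also yields, in a few lines, the same authors' theorem on non-speculative programs with input selectability.

## 1 Introduction

A `block` declaration tells a Prolog system to postpone an atom until some of its arguments are non-variable. Such declarations provide coroutining and let one predicate serve several modes. They also take a program outside the scope of the usual termination methods, which deal with *LD-derivations*, where the leftmost atom is always selected.

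Smaus, Hill and King (2001) showed how to bring a large class of programs back into that scope. They consider a program $P$ and query $Q$ that can be reordered into a program $P'$ and query $Q'$ in which well typed data flows from left to right, with `block` declarations that agree with this flow. Roughly, $P$ and $Q$ are *well fed* if each atom either stands after all atoms that precede it in the reordering, or involves only *robust* predicates, whose termination does not depend on the scheduling. Their main theorem says that if all LD-derivations of $P'\cup\{Q'\}$ are finite, then so are all *left-based* derivations of the well fed $P\cup\{Q\}$. Left-based derivations model the behaviour of actual Prolog systems.

Their proof passes through eleven auxiliary statements. It also imports two persistence lemmas of Apt and Luitjes (1995) and the Switching Lemma (Lloyd, 1987). We prove the theorem from three lemmas and an immediate corollary, and import none of these results. Like the original proof, ours takes types to be non-empty and uses one fixed reordering throughout.

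The saving has three sources.

(a) We write the arguments of a query as a single word. The conditions on modes and types then form one invariant, and checking that resolution preserves it takes two cases.

(b) We never rearrange a whole derivation. We resolve the first atom of the query and keep the rest of the infinite derivation for the next round. This cannot block a later step, since an additional equation only instantiates atoms further.

(c) We need no separate theory of how robust atoms interact. Robustness is used only when an atom has reached the front of the query, and there its definition applies directly.

Section 2 fixes the notation, and Section 3 states the correctness conditions and two of the lemmas. Section 4 treats non-speculative programs, where the method appears in its simplest form. Section 5 proves the main theorem. Section 6 relates the proof to earlier work, and Section 7 discusses the assumptions. The one calculation with unifiers is in the appendix.

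## 2 Basic Concepts and Notation

### 2.1 Derivations

A term is **flat** if it is a variable or a function symbol applied to zero or more distinct variables. A **query** is a finite sequence of atoms whose predicates belong to the program under consideration. A derivation step selects an atom $a$ in a query $F,a,H$ and a copy $h\leftarrow B$ of a clause. It yields the **resolvent** $(F,B,H)\theta$, where $\theta$ is a most general unifier (MGU) of $a$ and $h$. The clause copies in a derivation share no variables with each other or with the initial query. We do not distinguish derivations that differ only in the names of variables.

The **nodes** of a derivation are the atom occurrences in its initial query and in the bodies of its clause copies. They form a forest: the children of a selected node are the body atoms of the clause used for it, and a node that is never selected has no children. Each atom in a query of the derivation is an instance of a particular node, and we say that the query **contains** this node. A **$v$-step** is a step that selects the node $v$ or a node below it.

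A step that resolves the node $v$ with $h\leftarrow B$ has the **equation** $v=h$. If $\theta$ is an MGU of a set of equations $E$, then $E\cup E'$ is unifiable exactly when $E'\theta$ is, and $\theta$ followed by an MGU of $E'\theta$ is an MGU of $E\cup E'$ (Apt, 1997, Ch. 2). By induction this gives:

> **(E)** A sequence of choices of a current node and a clause copy is a derivation if and only if, for each $n$, its first $n$ equations are unifiable. The substitution accumulated in the first $n$ steps is then an MGU of these equations.

### 2.2 Modes and Types

Each argument position of a predicate is an **input** or an **output** position. In $p(\mathbf s,\mathbf t)$, the vector $\mathbf s$ lists the input arguments and $\mathbf t$ the output arguments.

Each position also has a **type**, which is a non-empty set of terms closed under instantiation. A type is **non-variable** if no variable belongs to it. An argument is **correctly typed** if it belongs to the type of its position, and **type-consistent** if some instance of it does.

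### 2.3 `block` Declarations

A `block` declaration for $p$ is a set of expressions $p(b_1,\dots,b_n)$ in which each $b_i$ is `?` or `-`. An atom with predicate $p$ is **blocked** if, for one of these expressions, it has variables in all positions marked `-`. Otherwise it is **selectable**. Thus *every instance of a selectable atom is selectable*. A derivation is **delay-respecting** if it selects only selectable atoms.

### 2.4 Left-based Derivations

Let $Q_0;Q_1;\dots$ be a delay-respecting derivation. A node of $Q_j$ is **waiting** if, for some $i\le j$, it or one of its ancestors lies in a prefix of $Q_i$ that has no selectable atom. The derivation is **left-based** if each step selects either a waiting node or the leftmost selectable atom.

## 3 Correctness Conditions

### 3.1 Robustly Typed Programs

Fix a program. An input position is **bound** if some clause head has a non-variable term there. An output position is **bound** if some body atom has a non-variable term there. All other positions are **free**.

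The **word** of a query $B=p_1(\mathbf s_1,\mathbf t_1),\dots,p_n(\mathbf s_n,\mathbf t_n)$ is the sequence of terms

$$W(B)=\mathbf s_1\,\mathbf t_1\cdots\mathbf s_n\,\mathbf t_n .$$

The word of a clause $p(\mathbf t_0,\mathbf s_{n+1})\leftarrow B$ is $\mathbf t_0\,W(B)\,\mathbf s_{n+1}$. The entries from the $\mathbf t_i$ are **producers**, and those from the $\mathbf s_i$ are **consumers**. Each entry inherits its type, and whether it is bound or free, from its argument position.

**Definition 1 (robustly typed).** A word is **orderly** if the following hold.

- **(N)** Each occurrence of a variable in a producer is the leftmost occurrence of that variable in the word.
- **(T)** A substitution that makes all producers to the left of a consumer correctly typed also makes that consumer correctly typed.
- **(F)** Each producer is flat and type-consistent, and each free producer is a variable.

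A query is **robustly typed** if its word is orderly. A program is **robustly typed and input-linear** if its bound positions have non-variable types and each clause has an orderly word satisfying:

- **(V)** If a bound entry of $\mathbf s_{n+1}$ is a variable $x$, then some bound producer of the same type is also $x$. ◁

These are the conditions of Smaus et al. (2001, Sec. 3) in a different notation. Condition (N) is nicely-modedness together with linearity of the head input $\mathbf t_0$, and (T) is well-typedness. Conditions (F) and (V) are the two further requirements in their definition of robustly typed clauses.

**Example 1.** Consider `append([X|Xs],Ys,[X|Zs]) :- append(Xs,Ys,Zs)`, with the third position as the only input and all positions of type *list*. With the producers underlined, its word is

$$\underline{\mathtt{[X|Zs]}}\quad \mathtt{Zs}\quad \underline{\mathtt{Xs}}\quad \underline{\mathtt{Ys}}\quad \mathtt{[X|Xs]}\quad \mathtt{Ys}.$$

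This word is orderly. If the second position is bound, the producer `Ys` witnesses (V). ◁

**Definition 2 (input selectability).** A program has **input selectability** if each atom with variables in all free output positions satisfies:

- **(S1)** if it is selectable, then its bound input arguments are non-variable;
- **(S2)** if its input arguments of non-variable type are non-variable, then it is selectable. ◁

From now on, $P'$ is a robustly typed, input-linear program with input selectability.

We shall often use that *the first atom of a robustly typed query is selectable*. Indeed, its inputs are correctly typed by (T) and its free outputs are variables by (F), so (S2) applies.

The first lemma says that a step preserves robustly typed queries and has no effect to the left of the selected atom.

**Lemma 1.** Let $F,a,H$ be a robustly typed query. Suppose that $a$ is selectable and unifies with the head of a copy $h\leftarrow B$ of a clause of $P'$. Then $a$ and $h$ have an MGU $\theta$, involving only their own variables, such that $F\theta=F$ and $(F,B,H)\theta$ is robustly typed. *(Proof in the appendix.)*

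Since MGUs are unique up to renaming, we may assume that delay-respecting derivations for $P'$ from robustly typed queries use these MGUs. All queries in such a derivation are robustly typed.

**Corollary 2.** Let $a,R$ be a robustly typed query and $\xi$ a delay-respecting derivation of $P'\cup\{a,R\}$. Then $a$ alone is a robustly typed query, and the $a$-steps of $\xi$ form a delay-respecting derivation of $P'\cup\{a\}$.

*Proof.* A prefix of an orderly word is orderly. The nodes at or below $a$ form a prefix of each query of $\xi$, and by Lemma 1 only the $a$-steps change this prefix. ∎

### 3.2 Resolving the First Atom First

The next lemma is the operation on which both termination theorems rest.

**Lemma 3.** Let $a,R$ be a robustly typed query and $\xi$ a delay-respecting derivation of $P'\cup\{a,R\}$. If $\xi$ selects $a$, let $C$ be the clause copy it uses for $a$. Otherwise let $C$ be any clause, not necessarily from $P'$, that has new variables and whose head unifies with $a$.

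Then $a$ can be resolved with $C$ at once, and the remaining steps of $\xi$, in their original order, form a delay-respecting derivation of the resolvent.

*Proof.* Let $e_1,e_2,\dots$ be the equations of $\xi$, let $h$ be the head of $C$, and let $e$ be the equation $a=h$. We first show that $e,e_1,\dots,e_n$ are unifiable for each $n$. If $\xi$ selects $a$, then $e$ is one of the $e_i$, and the claim follows from (E). Otherwise, let $\theta$ be the substitution accumulated in the first $n$ steps of $\xi$. By Lemma 1, $a\theta=a$ and $h\theta=h$. So $\theta$ followed by a unifier of $a$ and $h$ unifies $e,e_1,\dots,e_n$.

By (E), resolving $a$ first and then performing the remaining steps of $\xi$ is a derivation. On reaching any of those steps, it has solved all the equations that $\xi$ had solved before the same step. By (E) again, its selected atom is an instance of the one in $\xi$, and is therefore selectable. ∎

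### 3.3 Permuting the Atoms

Let $Q'$ be a robustly typed query. We call $P$ and $Q$ a **permuted version** of $P'$ and $Q'$ if they are obtained by permuting the atoms of each clause body and of the query. The permutations are fixed once and for all.

A derivation of $P\cup\{Q\}$ can then be read as a derivation of $P'\cup\{Q'\}$. The nodes and steps are the same, and only the order in which each query lists its atoms differs. This does not affect whether the derivation is delay-respecting.

## 4 Termination of Non-speculative Programs

If every robustly typed atom can be resolved, then Lemma 3 can be repeated forever using clauses of the program.

**Theorem 4.** Let $P'$ be a robustly typed, input-linear program with input selectability, $Q'$ a robustly typed query, and $P$, $Q$ a permuted version of them. Suppose that every robustly typed one-atom query unifies with the head of some clause. If $P\cup\{Q\}$ has an infinite delay-respecting derivation, then $P'\cup\{Q'\}$ has an infinite LD-derivation.

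*Proof.* Consider any robustly typed query that has an infinite delay-respecting derivation for $P'$. By hypothesis, Lemma 3 can be applied to it with a clause of $P'$. The resulting LD-resolvent again has an infinite delay-respecting derivation, and it is robustly typed by Lemma 1. Start with $Q'$ and repeat. ∎

When no output position is bound, robustly typed means the same as *simply typed* in Smaus et al. (2001), and the hypothesis on clause heads says that $P$ is *non-speculative*. This special case is the theorem of their Subsec. 4.2.

## 5 Termination of Well Fed Programs

In this section, $P$ and $Q$ are a permuted version of $P'$ and a robustly typed query $Q'$.

### 5.1 Robust Predicates and Safe Positions

**Definition 3 (robust, safe, well fed).** A predicate $p$ is **robust** if no robustly typed one-atom query with predicate $p$ has an infinite delay-respecting derivation. It makes no difference here whether $P$ or $P'$ is used.

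An atom of $Q$ is in a **safe position** if all atoms that precede it in $Q'$ also precede it in $Q$. Safe positions in the clause bodies of $P$ are defined in the same way from $P'$.

We call $P$ and $Q$ **well fed** if, for each atom of $Q$ or of a clause body that is not in a safe position, its predicate and all predicates this calls, directly or indirectly, are robust. ◁

For nodes $u,v$ of a derivation, write $u\prec v$ if there are siblings $u',v'$ such that $u$ is at or below $u'$, $v$ is at or below $v'$, and $u'$ precedes $v'$ in $P'$ or $Q'$. The roots count as siblings. Reading a derivation for $P$ as one for $P'$ lists each query in the order $\prec$.

**Lemma 5.** Suppose a left-based derivation $\xi$ of $P\cup\{Q\}$ selects a node $v$, and $v$ and all its ancestors are in safe positions. Then $\xi$ selects every node $u\prec v$.

*Proof.* Let $w$ be $v$ or an ancestor of $v$. Take a query of $\xi$ that contains $w$, and let $f$ be its $\prec$-least node. Read for $P'$, the query is robustly typed and begins with $f$, so $f$ is selectable. If $f\ne w$, let $f',w'$ be the siblings witnessing $f\prec w$. Since $w'$ is in a safe position, $f'$ also precedes $w'$ in $P$ or $Q$. Hence $f$ either is $w$ or stands to its left, and so $w$ does not lie in a prefix without selectable atoms.

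It follows that $v$ is never waiting. When $v$ is selected, it is therefore the leftmost selectable atom. The first paragraph, with $w=v$, shows that $v$ is then the $\prec$-least node of the query.

Suppose some $u\prec v$ has not been selected by that time. Then the query contains $u$ or an ancestor of $u$. This node is neither $v$ nor an ancestor of $v$, since the ancestors of $v$ have already been selected. So it is $\prec v$, a contradiction. ∎

### 5.2 The Main Theorem

The following statement covers all well fed programs and queries. It does not require the predicates called by a robust predicate to be robust.

**Theorem 6.** Let $P'$ be a robustly typed, input-linear program with input selectability, $Q'$ a robustly typed query, and $P$, $Q$ a permuted version of them. Suppose that each atom of $Q$ and of the clause bodies of $P$ is in a safe position or has a robust predicate. If all LD-derivations of $P'\cup\{Q'\}$ are finite, then all left-based derivations of $P\cup\{Q\}$ are finite.

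We repeat Lemma 3 as in Theorem 4. When the given derivation never selects the first atom, we skip that atom by means of an invented fact. We then show that this never happens.

*Proof.* Suppose $\xi$ is an infinite left-based derivation of $P\cup\{Q\}$. Call a node $v$ **infinite** if $\xi$ has infinitely many $v$-steps.

We construct robustly typed queries $R_0,R_1,\dots$, each listing instances of nodes of $\xi$ in the order $\prec$. With $R_k$ we construct an infinite delay-respecting derivation $\xi_k$ of $P'\cup\{R_k\}$, consisting of the steps of $\xi$ at or below the nodes of $R_k$. Let $R_0=Q'$, and let $\xi_0$ be $\xi$ read for $P'$.

Since $\xi_k$ is infinite, $R_k$ is not empty. Write $R_k=a,R$, and let $v_k$ be the node of $a$. We obtain $R_{k+1}$ and $\xi_{k+1}$ from Lemma 3, in one of two ways.

- **Copy.** If $\xi$ selects $v_k$, we use the same clause as $\xi$. Then $R_k;R_{k+1}$ is an LD-step for $P'$, and $R_{k+1}$ is robustly typed by Lemma 1.

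- **Skip.** Suppose $\xi$ never selects $v_k$. The outputs of $a$ are type-consistent and share no variables. So there is a substitution $\sigma$, mapping the variables of $a$ to terms with only new variables, that makes these outputs correctly typed. We use the fact $a\sigma$ and obtain $R_{k+1}=R\sigma$. By (N), $\sigma$ changes no producer of $R$, and it introduces only new variables, so (N) and (F) hold for $R\sigma$. Condition (T) holds because it is preserved by instantiation and the deleted producers are correctly typed.

*If $v_j$ is infinite, then it is in a safe position.* Indeed, by Corollary 2 the $v_j$-steps of $\xi_j$ form an infinite delay-respecting derivation of a robustly typed one-atom query. So the predicate of $v_j$ is not robust.

*No round is a skip.* Fix $k$. Since $\xi_k$ is infinite, $R_k$ contains an infinite node. Let $w$ be the first one. The nodes before $w$ have finite subtrees, and each round removes one node of these subtrees until $w$ is at the front. Hence $w=v_l$ for some $l\ge k$. The ancestors of $w$ are also infinite, and they are among $v_0,\dots,v_{k-1}$. By the previous paragraph, $w$ and all its ancestors are in safe positions. Being infinite, $w$ is selected by $\xi$. As $v_k=w$ or $v_k\prec w$, Lemma 5 shows that $\xi$ selects $v_k$.

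Thus $R_0;R_1;\dots$ is an infinite LD-derivation of $P'\cup\{Q'\}$, contrary to the hypothesis. ∎

**Example 2.** Let `p` and `q` each have an input position and `r` an output position, all of type $\{\mathtt a,\mathtt b\}$.

```
:- block q(-).
p(X) :- q(a).      q(a).      q(b) :- q(b).      r(a).
```

The query `p(X), r(X)` is a permuted version of `r(X), p(X)`. Its first atom is not in a safe position, and `p` calls the non-robust predicate `q`, so the query is not well fed. Theorem 6 still applies, because `p` itself is robust. ◁

## 6 Related Work

The correctness conditions and both theorems, apart from the small extensions noted above, are due to **Smaus**, **Hill** and **King** (2001). The main theorem is in their Subsec. 5.2 and goes back to Smaus et al. (1998). Several of our ingredients also come from the 2001 paper. Lemma 5 is essentially their argument that atoms in safe positions never wait. Lemma 1 combines their persistence results, and its two cases correspond to the two directions of binding in their three-stage unification. Their proof for non-speculative programs builds an LD-derivation by copying a clause where possible and choosing one otherwise, and their treatment of robust atoms gives correctly typed values to unresolved outputs.

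Our contribution is to combine the last two ideas in one construction, whose invariant is the remaining infinite derivation. For well fed programs, this makes their lemmas on queries with several robust atoms unnecessary, along with both repeated applications of the Switching Lemma. For non-speculative programs, it replaces their invariants relating the substitutions of two derivations.

**Bossi**, **Etalle** and **Rossi** (2002) prove a Left-Switching Lemma for input-consuming derivations of nicely moded programs, and **Bossi**, **Etalle**, **Rossi** and **Smaus** (2001) add an Input Pushing Lemma. These are the closest relatives of the two cases of Lemma 3. That line of work, continued by **Smaus** (2004), gives termination criteria for input-consuming derivations. We are not aware of a later proof of the theorem on well fed programs.

**Apt** and **Luitjes** (1995) state the persistence of nicely moded and well typed queries under arbitrary selection rules. **Drabent** (2022) observes that the proof for nicely moded queries is hard to obtain, and supplies one that allows for permuted atoms. Lemma 1 is independent of these results, and its proof is short because producers are flat. Solving a unification problem by successive matchings is an idea of **Apt** and **Etalle** (1993).

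The view of a derivation as a tree with a set of equations is that of **Deransart** and **Małuszyński** (1993). **Deransart** and **Smaus** (2001) order such equations in the way that our words order their entries.

**Pedreschi** and **Ruggieri** (1999) show that termination does not depend on the selection rule for programs without failing derivations, a result close in spirit to Theorem 4.

## 7 Discussion

We have derived both termination theorems of Smaus et al. by resolving the first atom first. For well fed programs, the proof separates the roles of the hypotheses. Robustness forces the infinite nodes reached by the construction into safe positions, and the left-based selection rule then ensures that nothing before them is left unselected. The robustness of called predicates, which Smaus et al. assumed in order to shorten their proof, is not needed.

Two conventions are implicit in the original proof and explicit in ours. Neither can be omitted.

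First, safe positions must refer to the same permutations that give $P'$ and $Q'$. Otherwise a looping atom followed by an unrelated failing atom would be a counterexample, since $Q'$ could list them in the opposite order.

Second, types must be non-empty. Take the clauses `q(X) :- q(X)` and `r(a,X) :- r(a,X)` with the declaration `block r(-,?)`. Let the second position of `r` be the only output. Give it and the position of `q` the empty type, and give the first position of `r` the type $\{\mathtt a,\mathtt b\}$. Under a literal reading of the original definitions, `q` is vacuously robust and `q(X), r(b,X)` is well fed. This query loops, although its reordering fails at once.

## Appendix A: Proof of Lemma 1

**Lemma 1.** Let $F,a,H$ be a robustly typed query. Suppose that $a$ is selectable and unifies with the head of a copy $h\leftarrow B$ of a clause of $P'$. Then $a$ and $h$ have an MGU $\theta$, involving only their own variables, such that $F\theta=F$ and $(F,B,H)\theta$ is robustly typed.

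*Proof.* Let $a=p(\mathbf s,\mathbf t)$ and $h=p(\mathbf t_0,\mathbf s_{n+1})$. Insert the word of the clause into the word of the query, between $\mathbf s$ and $\mathbf t$:

$$W(F)\;\;\mathbf s\;\;\mathbf t_0\;\;W(B)\;\;\mathbf s_{n+1}\;\;\mathbf t\;\;W(H).$$

This word is orderly, since the query and the clause share no variables and every consumer keeps the producers it had on its left.

Each position of $p$ gives a consumer $c$ and, to its right, a producer $d$ of the same type. They lie in $\mathbf s$ and $\mathbf t_0$ for an input position, and in $\mathbf s_{n+1}$ and $\mathbf t$ for an output position. We treat these pairs one at a time, input positions first. For each pair, we apply an MGU $\sigma$ of the current $c$ and $d$ to the whole word and then delete the two entries.

Since $a$ and $h$ unify, these MGUs exist and their composition $\theta$ is an MGU of $a$ and $h$. The final word is that of $(F,B,H)\theta$. So it suffices to choose each $\sigma$, using only variables of $c$ and $d$, so that the word stays orderly and $W(F)$ is unchanged.

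Condition (T) is preserved for any choice of $\sigma$. It survives instantiation, and afterwards $d$ equals $c$. So $d$ is correctly typed whenever the producers to the left of $c$ are, and it can be deleted. For (N) and (F), note that $c$ and $d$ share no variable, by (N). There are two cases.

**Case 1:** $d$ is a variable, or $c$ is not. As $d$ is flat and unifies with $c$, there is a $\sigma$ that binds only variables of $d$ and satisfies $d\sigma=c$. This is an MGU. By (N), it changes no other producer and nothing to the left of $d$. The variables it inserts already occur further left, in $c$. So (N) and (F) hold after the deletion.

**Case 2:** $c$ is a variable $x$, and $d$ is a non-variable term $r$. By (F), the position is bound. The bound entries of $\mathbf s$ are non-variable by (S1), so $c$ lies in $\mathbf s_{n+1}$. This entry was a variable from the start. By (V), the same variable was also a bound producer $d'$ of the clause, of the same type.

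The entry $d'$ is not in $\mathbf t_0$, for then that variable would already have been unified with a non-variable term of $\mathbf s$. Hence $d'$ lies in $W(B)$. It has received the same substitutions as $c$, so it too is now $x$.

Take $\sigma=\{x/r\}$. By (N), this changes no producer other than $d'$ and nothing to the left of $d'$. The entry $d'$ becomes $r$. It is bound and has the type of $d$, so (F) holds. The variables of $r$ were distinct, and occurred in no other producer and nowhere to the left of $d$. Their leftmost occurrences are now those in $d'$, so (N) holds after the deletion. ∎
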